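# The Minimax Rate of Proportional Fairness in Multi-Objective Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how quickly a proportionally fair policy can be computed in a Markov decision process (MDP) with many objectives. The anchor-changing method of Zhou et al. maximizes $\sum_i\nu_i\log(\delta+V_i^\pi)$ to within $O(\log|\mathcal A|/(\delta^2(1-\gamma)^4T))$ after $T$ macro steps, for any numbers of states and objectives. We show that, for small $\delta$ and an explicit range of $T$, the best such guarantee for a deterministic method is

$$\Theta\left(\frac{\log|\mathcal A|\,\log\frac{1}{(1-\gamma)\delta}}{(1-\gamma)\,T\log T}\right).$$

Thus the dependence on $\delta$ can be made logarithmic, while the $1/T$ rate can be improved by a factor of $\log T$ and no more. The lower bound holds even with known transitions, free planning and parallel queries. It is attained by a new anchor-changing algorithm.

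## 1 Introduction

A policy that serves $m$ parties must balance their values $V^\pi_{1:m}(\rho)$. Proportional fairness [2] is the first of three criteria treated by the anchor-changing regularized natural policy gradient (ARNPG) framework of Zhou et al. [1]. Given a probability vector $\nu$ and a small $\delta>0$, they maximize

$$F(\pi)=\sum_{i=1}^m\nu_i\log\big(\delta+V_i^\pi(\rho)\big).\tag{1}$$

Their Theorem 1 treats (1) as a scalarization with smoothness $\delta^{-2}$. It bounds the optimality gap by $2\log|\mathcal A|/(\delta^2(1-\gamma)^4T)$ after $T$ macro steps.

Objective (1) represents proportional fairness only when $\delta$ is small compared with the values, so the factor $\delta^{-2}$ is costly. Smoothness also suggests that $1/T$ could be accelerated to $1/T^2$. We show that these two improvements are incompatible, and we find the exact limit. Write

$$H=\frac1{1-\gamma},\qquad \Lambda=H\log\frac H\delta,\qquad G=\Lambda\log|\mathcal A|.$$

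**Main contributions**

1. We construct an MDP that uses bisection to fit a chain of $T$ hidden dependencies into $O(\log T)$ decisions (Section 3).
2. We deduce an $\Omega(G/(T\log T))$ lower bound for deterministic methods. Any guarantee of the form $\delta^{-c_1}T^{-c_2}$ must have $c_2\le1+2c_1$ (Section 4.1).
3. We show that a multiplicative update, with no step size or inner loop, has last-iterate gap at most $2G/T$ after $T$ iterations (Section 4.2).
4. We give an anchor-changing algorithm with gap $O(G/(T\log T))$, matching the lower bound up to an absolute constant (Section 4.3).

### 1.1 Related works

For sums of logarithms over a simplex, Cover's algorithm [3] and related multiplicative methods have $O(1/T)$ rates; see [4] for a recent account. Criado et al. [5] obtain a width-independent $\tilde O(1/T)$ rate under packing constraints. The update in Section 4.2 is reward-weighted regression [6, 7] with Cover's weights. Its analysis adapts the averaging argument of Cohen et al. [8] to the Bellman equation.

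Acceleration is known to fail under relative smoothness [9], including smoothness relative to entropy [10]. In those results an adversary chooses the objective function, whereas the scalarization (1) is fixed and known. Barua and Khodadadian [11] prove a $1/T$ lower bound for one algorithm, natural policy gradient with a constant step size.

The closest lower bounds use matrix-vector queries. The deterministic complexity of matrix games is $\tilde\Theta(\epsilon^{-2/3})$ [12, 13], and packing and covering programs need $\Omega(\epsilon^{-1}\log(1/\epsilon))$ queries [14]. Those objectives are piecewise linear. To our knowledge, no $\tilde\Omega(1/T)$ query lower bound was known for (1).

Our adversary is a resisting oracle in the sense of [15], revealing one rank-one term per round as in [12]. The bisection idea comes from Savitch's theorem and refereed games [16, 17]. Our optimal algorithm combines the conditional-entropy geometry of [18, 1] with Doob's transform and Frank–Wolfe averaging.

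## 2 Preliminaries

**System model** Consider a finite MDP $(\mathcal S,\mathcal A,P,\rho,\gamma,r_{1:m})$ with $|\mathcal A|\ge2$ and rewards in $[0,1]$. Unless stated otherwise, $0<\delta\le H/e$, so that $\Lambda\ge H$. The shifted reward $\hat r_i=r_i+\delta/H$ has value $v_i^\pi=\delta+V_i^\pi(\rho)$. Define

$$\operatorname{gap}(\pi)=\max_{\pi'}F(\pi')-F(\pi),\qquad \operatorname{res}(\pi)=\max_{\pi'}\sum_i\nu_i\frac{v_i^{\pi'}-v_i^\pi}{v_i^\pi}.$$

The residual measures violation of the proportional fairness inequality, and concavity gives $\operatorname{res}\ge\operatorname{gap}$. Visitation distributions form a convex set. Hence any mixture of policies has the value vector of a stationary policy, which can be computed from $P$ and $\rho$.

**Query model** The algorithm knows everything except the rewards. A query $(\mu,y)\in\mathbb R^{\mathcal S\times\mathcal A}\times\mathbb R^m$ returns

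$$\big(\langle\mu,r_i\rangle\big)_{i\in[m]}\qquad\text{and}\qquad\sum_i y_ir_i .$$

A *$(T,q)$-algorithm* is deterministic, makes at most $q$ queries in each of $T$ adaptive rounds, and outputs a policy. Computation is free.

The first answer provides the value vector of any policy. The second provides a scalarized reward, and therefore all its Q-functions, gradients and regularized optimal policies. A macro step of any algorithm in [1] costs two rounds, regardless of the length of its inner loop.

For fixed $\gamma,\delta,|\mathcal A|$, let $\mathcal E_q(T)$ be the infimum over $(T,q)$-algorithms of the worst-case gap. As in the guarantee of [1], $|\mathcal S|$ and $m$ are unrestricted.

**Notations** Logarithms are natural, operations on vectors are coordinatewise, and $\mathbb E_\nu x=\sum_i\nu_ix_i$. We write $\operatorname{kl}(x,x')=x\log(x/x')-x+x'$ and $\psi(z)=z-\log(1+z)$. Asymptotic notation without a tilde hides only absolute constants.

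## 3 The bisection MDP

Suppose that $K$ hidden labels can only be discovered in order. A policy that knows the start of this chain but not its end must fail at some link. It can spread that failure evenly over the links, and a smooth objective then barely notices it.

Our construction prevents this dilution. A correct label followed by an incorrect one diverts reward to a very small group of objectives, where the logarithm saturates. The loss is then linear in the probability of failure. Bisection lets a short episode test any link, while forcing the policy to treat adjacent links consistently.

**Parameters** Fix $T\ge2$, $q\ge1$ and $N=2^h\le T$. Set

$$n=\lceil (T+1)/N\rceil,\quad K=Nn,\quad L=128T^2,\quad \zeta=\frac1{64TN},\quad C=128qNK^2,\quad m=\frac{qK+1}{\zeta},$$

and let $\nu$ be uniform. Then $T+1\le K\le2T$ and $n/L\le\zeta$.

The *positions* $0,\dots,K$ are covered by the *blocks* $I_j=\{(j-1)n,\dots,jn\}$ for $j\in[N]$. *Link* $k\in[K]$ joins positions $k-1$ and $k$, and belongs to block $j(k)=\lceil k/n\rceil$.

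**Transitions** The state records the whole history of the following episode.

1. A context $c\in[C]$ is drawn uniformly. The agent names a label $b_K\in[L]$ for position $K$.
2. Starting from the interval $[0,K]$, the following is repeated $h$ times. The agent names a label for the midpoint, and then a fair coin selects one half of the interval.
3. The remaining interval is a block $I_J$. The agent names labels for its $n-1$ interior positions.

Labels are encoded by action strings through fixed surjections, with the labels of step 3 encoded jointly. After exactly

$$D=(h+1)\left\lceil\log_{|\mathcal A|}L\right\rceil+\left\lceil(n-1)\log_{|\mathcal A|}L\right\rceil$$

actions, the process reaches an absorbing state $\omega$.

**Rewards** The hidden data are probability vectors $z_k(c,\cdot)$ on $[L]$ and vectors $w_k\in[0,1]^m$, for $k\in[K]$ and $c\in[C]$. Most of the $z_k(c,\cdot)$ will be point masses marking the correct label. Put $Z_0=1$ and $Z_k=z_k(c,b_k)$, where $b_k$ is the label named for position $k$.

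If $J=j(k)$, define

$$g_k(\omega)=\Big(Z_{k-1}-\frac1L\Big)\prod_{l=(J-1)n}^{k-2}Z_l,\qquad e_k(\omega)=g_k(\omega)(1-Z_k).$$

Otherwise $g_k$, and every product containing it, is zero. Also set $g_{K+1}=Z_K-1/L$. Rewards vanish at non-absorbing states. At an absorbing state, every action receives

$$r_i(\omega)=\zeta+\frac12\sum_{k=1}^K e_k(\omega)\big(w_k(i)-\zeta\big).\tag{2}$$

### 3.1 Theoretical guarantee of the construction

**Proposition 1.** *Let $\gamma\in(0,1)$ and $0\le\delta\le H\gamma^D\zeta$. For every $(T,q)$-algorithm, there are hidden data for which the rewards (2) lie in $[0,1]$ and the output has gap at least $1/(16N)$.*

*Proof sketch.* The adversary makes link $k$ invisible before round $k$, so the output cannot identify the last label. By telescoping, it fails a link with probability about $1/N$. Almost every objective then loses an $\Omega(1/N)$ fraction of its value. Appendix B gives the full proof.

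*Remark.* The proof allows $q$ output policies and bounds each of them. By simulating all seeds in parallel, it also covers algorithms whose number of random bits is independent of $|\mathcal S|$ and $m$. It does not cover general randomized algorithms, such as those that sample objectives.

## 4 Convergence rates

### 4.1 Lower bound

**Theorem 1.** *Let $T\ge2$ and $\ell=\log(128T^2)$. Suppose that*

$$\gamma\ge\frac12,\qquad \log\frac H\delta\ge2\ell,\qquad \Lambda\ge8\ell\Big(1+\frac{\ell}{\log|\mathcal A|}\Big).\tag{3}$$

*Then, for every $q\ge1$,*

$$\mathcal E_q(T)\ge\min\left\{\frac1{16},\ \frac{G}{512\,T\ell}\right\}.$$

Condition (3) asks that $\delta$ be small in terms of $T$. Inverse-polynomial values suffice if $|\mathcal A|\ge T$ or $H\ge\log T$. The same construction also gives the price of acceleration.

**Corollary 1.**

*(a) Suppose a deterministic method guarantees gap at most $\mathrm{poly}(H,\log(|\mathcal S||\mathcal A|mT/\delta))\,\delta^{-c_1}T^{-c_2}$ after $T$ queries. Then $c_2\le1+2c_1$.*

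*(b) If $\delta=0$, then $\mathcal E_q(T)\ge1/16$ for all $T$, $q$, $\gamma$ and $|\mathcal A|\ge2$.*

In particular, a $1/T^2$ rate costs at least $\delta^{-1/2}$. Moreover, the shift $\delta>0$ used in [1] is necessary for any dimension-free guarantee.

### 4.2 A multiplicative update

**Algorithm 1: Multiplicative$(\pi_0,R)$**

For $k=0,\dots,R-1$, set

$$\tilde r_k=\sum_i\frac{\nu_i\hat r_i}{v_i^{\pi_k}},\qquad \pi_{k+1}(a|s)=\pi_k(a|s)\frac{Q^{\pi_k}_{\tilde r_k}(s,a)}{V^{\pi_k}_{\tilde r_k}(s)}.$$

An iteration needs one value vector and one Q-function, and no other access to $P$.

**Theorem 2.** *Suppose $\pi_0(a|s)\ge\varpi>0$ for all $s,a$, and let $\varepsilon=2\Lambda\log(1/\varpi)/R$. Then $F(\pi_k)$ is nondecreasing and $\operatorname{gap}(\pi_R)\le\varepsilon$. The uniform mixture of $\pi_0,\dots,\pi_{R-1}$ has residual at most $e^\varepsilon-1$. For uniform $\pi_0$, we have $\varepsilon=2G/R$.*

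### 4.3 An optimal anchor-changing algorithm

To gain the remaining logarithm, we take policy steps of size $\Theta(\log R)$ and average their values slowly. A step can harm this average only by concentrating reward on a few objectives. A correction to the reward weights charges such concentration to the divergence from the anchor.

For a positive function $W$ on states, define the value-weighted divergence

$$\mathcal B_W(\pi\|\pi')=\mathbb E_\pi\sum_{t\ge0}\gamma^tW(s_t)\,\mathrm{KL}\big(\pi(\cdot|s_t)\,\|\,\pi'(\cdot|s_t)\big).$$

**Algorithm 2: Halve$(\pi^{\rm in},R)$**

Set $b=R^{1/8}$, $\tau=1/(4\sqrt R)$, $p=\frac1{32}\log R$ and $\phi(x)=\operatorname{kl}(b^2+x,b^2+1)$.

1. Run Algorithm 1 for $R$ steps from $(1-R^{-2})\pi^{\rm in}+R^{-2}\pi_{\rm unif}$, mixed state by state. Let $\hat v$ be the shifted value vector of the mixture in Theorem 2. Write $u^\pi=v^\pi/\hat v$.
2. Let $W$ be the optimal value function for the reward $\sum_i\nu_i\hat r_i/\hat v_i$.
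3. Set $\pi_0=\pi_{\rm unif}$ and $\bar x_0=\mathbf 1$, and write $u_k=u^{\pi_k}$. For $k=0,\dots,R-1$, let $\xi_k$ solve $\phi'(\xi_k)=p/(1+\bar x_k)$, and compute

$$x_k=\min\{u_k,\xi_k\},\qquad y_k=\frac1{1+\bar x_k}-\frac{\phi'(x_k)}p,$$

$$\pi_{k+1}\in\arg\max_\pi\big\{p\,\mathbb E_\nu[y_ku^\pi]-\mathcal B_W(\pi\|\pi_k)\big\},$$

$$x_k^+=u_{k+1}x_k/u_k,\qquad \bar x_{k+1}=(1-\tau)\bar x_k+\tau x_k^+.$$

4. Return a policy $\pi^{\rm out}$ with $u^{\pi^{\rm out}}\ge\frac12\big(\mathbf 1+\frac1R\sum_{k<R}\bar x_k\big)$.

In step 3 we take the softmax maximizer given by Lemma 2. Since $x_k^+\le u_{k+1}$, each $\bar x_k$ is dominated by an explicit convex combination of $\mathbf 1,u_1,\dots,u_k$. The corresponding mixture implements step 4. The algorithm uses at most $4R+2$ rounds of one query each.

**Proposition 2.** *If $R\ge3$ and $R\ge16G\log R$, then*

$$\operatorname{gap}(\pi^{\rm out})\le\tfrac12\operatorname{gap}(\pi^{\rm in})+O\Big(\frac G{R\log R}\Big).$$

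**Theorem 3.** *If $T\ge2$ and $T\ge1000\,G\log^2T$, then $\mathcal E_1(T)=O(G/(T\log T))$.*

**Corollary 2.** *Under the conditions of Theorems 1 and 3, for every $q\ge1$,*

$$\mathcal E_q(T)=\Theta\Big(\frac G{T\log T}\Big).$$

*Remark.* The conditions are compatible. For example, they hold for all large $T$ when $\gamma=1/2$, $|\mathcal A|=128T^2$ and $\delta=|\mathcal A|^{-8}$. Theorem 3 counts rounds and treats regularized planning as free, whereas Theorem 2 counts individual policy evaluations.

## 5 Conclusion and future works

For proportional fairness with small $\delta$, no deterministic first-order method inserted into ARNPG can improve the exponent of $T$. The optimal dependence on $T$, $\delta$, $\gamma$ and $|\mathcal A|$ is given by Corollary 2.

The rate for general randomized algorithms remains open. For the residual, as opposed to the gap, Theorems 1 and 2 still differ by a factor of order $\log T$.

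## A Supporting lemmas

Let $M=\lceil\Lambda\rceil$. Then $M\le2\Lambda$ and $\gamma^M\le e^{-\Lambda/H}=\delta/H$.

**Lemma 1.** *For every policy $\pi$, objective $i$ and $\lambda\ge0$,*

$$\mathbb E_\pi\sum_{t\ge0}e^{-\lambda(t+1)}\gamma^t\hat r_i(s_t,a_t)\ge e^{-2\lambda\Lambda}v_i^\pi.$$

*Proof.* The numbers $c_t=\gamma^t\mathbb E_\pi\hat r_i(s_t,a_t)$ sum to $v_i^\pi$. Using $t+1\le M+(t+1-M)_+$ on the unshifted reward gives

$$\sum_t(t+1)c_t\le MV_i^\pi(\rho)+\gamma^MH^2+\delta H\le2\Lambda v_i^\pi.$$

Apply Jensen's inequality with weights $c_t/v_i^\pi$. ∎

The next lemma is the exact, state-weighted form of the fundamental inequality in [1].

**Lemma 2.** *Let $r$ be a real reward, let $W>0$, and let $\pi'$ have full support. There is a full-support policy $\pi^+$ such that, for all $\pi$,*

$$V_r^\pi(\rho)-V_r^{\pi^+}(\rho)+\mathcal B_W(\pi^+\|\pi')=\mathcal B_W(\pi\|\pi')-\mathcal B_W(\pi\|\pi^+).$$

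*In particular, $\pi^+$ maximizes $V_r^\pi(\rho)-\mathcal B_W(\pi\|\pi')$.*

*Proof.* By contraction, the equations

$$Q=r+\gamma PU,\qquad U(s)=W(s)\log\sum_a\pi'(a|s)e^{Q(s,a)/W(s)}$$

have a solution. Set $\pi^+=\pi'e^{(Q-U)/W}$, so that $r+\gamma PU-U=W\log(\pi^+/\pi')$. Taking the expected discounted sum along $\pi$ gives

$$V_r^\pi(\rho)-U(\rho)=\mathcal B_W(\pi\|\pi')-\mathcal B_W(\pi\|\pi^+).$$

Subtract the same identity for $\pi=\pi^+$. ∎

**Lemma 3.** *For $W$ and $u^\pi$ as in Algorithm 2,*

$$\mathcal B_W(\pi\|\pi')\ge\mathbb E_\nu\operatorname{kl}(u^\pi,u^{\pi'}).$$

*If $W(\rho)\le2$, then also $\mathcal B_W(\pi\|\pi_{\rm unif})\le6G$.*

*Proof.* Start an auxiliary process at $s$ with probability $\rho(s)W(s)/W(\rho)$. After action $a$ in state $s$, the process

- moves to $s'$ with probability $\gamma P(s'|s,a)W(s')/W(s)$;
- halts with outcome $i$ with probability $\nu_i\hat r_i(s,a)/(\hat v_iW(s))$;
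- halts with outcome $0$ otherwise.

The last probability is nonnegative by Bellman optimality.

Under $\pi$, the process is at $s$ at time $t$ with probability $\gamma^t\mathbb P_\pi(s_t=s)W(s)/W(\rho)$. It therefore halts almost surely, and outcome $i$ has probability $\nu_iu_i^\pi/W(\rho)$. By the chain rule, the KL divergence between its laws under $\pi$ and $\pi'$ is $\mathcal B_W(\pi\|\pi')/W(\rho)$. Apply data processing to the outcome, write the result as a sum of nonnegative $\operatorname{kl}$ terms, and drop outcome $0$. This proves the first claim.

For the second, $W\ge\gamma PW$ and $W\le(H+\delta)/\delta$ give $\gamma^t\mathbb E_\pi W(s_t)\le2\min\{1,\gamma^tH/\delta\}$. These bounds sum to at most $2M+2H\le6\Lambda$. Each KL term is at most $\log|\mathcal A|$. ∎

**Lemma 4.** *With the parameters of Algorithm 2, for $z>-1$ and $x,\bar x\ge0$,*

$$\psi(z)\ge\frac{z^2}{2(1+z_+)},\qquad \phi(x)\le\frac{(x-1)^2}{2b^2},\qquad \psi\Big(\tau\frac{x-\bar x}{1+\bar x}\Big)\le\frac\tau{2p}\big(\phi(x)+\phi(\bar x)\big).$$

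*Proof.* The formula $\psi(z)=\int_0^z\frac{s}{1+s}\,ds$ gives the first bound. It also gives $\psi(z)\le\min\{z^2,|z|\}$ for $z\ge-1/2$. The second bound follows from $\phi(1)=\phi'(1)=0$ and $\phi''(x)=1/(b^2+x)$.

For the third, let $\chi(d)=\log(1+d/(b^2+1))$. This function is concave and increasing, with $\chi(0)=0$ and $\chi(1/(2\tau))\ge\frac14\log R=8p$. Since $|\phi'(x)|\ge\chi(|x-1|)$, integration gives

$$\phi(x)\ge\tfrac12 d\,\chi(d)\ge4pd\min\{2\tau d,1\},\qquad d=|x-1|.$$

Now take $d=\max\{|x-1|,|\bar x-1|\}$. The argument of $\psi$ is at least $-\tau$ and has absolute value at most $2\tau d$. The left side is therefore at most $2\tau d\min\{2\tau d,1\}$, which proves the claim. ∎

## B Proof in Section 3

### B.1 Properties of the bisection MDP

**Lemma 5.** *For all hidden data, the rewards (2) lie in $[0,1]$. Moreover, every policy satisfies*

$$\mathbb E_\pi\sum_{k=1}^Ke_k\ge\frac{1-\mathbb E_\pi Z_K}N-\frac nL.$$

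*Proof.* For a link $k$ of block $J$, put $E_k=(1-Z_k)\prod_{l=(J-1)n}^{k-1}Z_l\ge0$. Then $E_k-1/L\le e_k\le E_k$. Telescoping over the block gives

$$Z_{(J-1)n}-Z_{Jn}\ \le\ \sum_kE_k=Z_{(J-1)n}-\prod_{l\in I_J}Z_l\ \le\ 1.\tag{4}$$

So the positive parts of the $e_k$ sum to at most $1$, and their negative parts sum to at most $n/L\le\zeta$. Since $w_k(i)-\zeta\in[-\zeta,1]$, we obtain $0\le r_i\le\zeta+(1+\zeta^2)/2\le1$.

Fix $1\le j<N$. Either of the events $J=j$ and $J=j+1$ requires position $jn$ to be labeled as a midpoint. Conditional on the history through that label, each event prescribes all the remaining coins, so the two are equally likely. Hence

$$\mathbb E_\pi[\mathbf 1_{J=j}Z_{jn}]=\mathbb E_\pi[\mathbf 1_{J=j+1}Z_{jn}].$$

Also, $J$ is uniform and independent of $Z_K$. Summing over blocks gives $\mathbb E_\pi[Z_{(J-1)n}-Z_{Jn}]=(1-\mathbb E_\pi Z_K)/N$. Combine this with (4). ∎

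### B.2 The adversary

Rewards depend only on the absorbing state, so we regard each $\mu$ as a vector over absorbing states. Treat the law of $\omega$ under the output policy as a query $\mu$ made in round $T+1$.

For $t=1,\dots,K$, the adversary considers all queries $(\mu,y)$ of rounds at most $t$. It chooses $z_t$ and $w_t$ so that, for each of them,

$$\langle\mu,g_t(Z_t-1/L)\rangle=0,\qquad \langle\mu,g_{t+1}\rangle=0,\tag{5}$$

$$\langle y,w_t-\zeta\mathbf 1\rangle=0,\qquad \langle\mathbf 1,w_t-\zeta\mathbf 1\rangle=0.\tag{6}$$

Given $z_1,\dots,z_{t-1}$, these are linear equations, satisfied by $z_t\equiv1/L$ and $w_t\equiv\zeta$. The adversary takes a vertex of each of the two solution polytopes. If $t\le T$, it answers round $t$ using only the terms $k\le t$ of (2).

**The answers are consistent.** Consider a query of round $t$ and a link $k>t$. We have

$$e_k=(1-1/L)g_k-g_k(Z_k-1/L).$$

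Thus (5) at steps $k-1$ and $k$ gives $\langle\mu,e_k\rangle=0$. Equation (6) at step $k$ gives $\langle y,w_k-\zeta\mathbf 1\rangle=0$. Every answer therefore agrees with the final rewards.

**Most labels are point masses.** Besides the $C$ normalizations, $z_t$ is subject to at most $2qK$ equations. A vertex has at most $C+2qK$ nonzero entries, so $z_t(c,\cdot)$ is a point mass for all but $2qK$ contexts. Call a context *sharp* if this holds for every $t$. The fraction of contexts that are not sharp is at most $2qK^2/C=1/(64N)$.

**Few objectives receive the diverted reward.** A vertex $w_t$ has at most $qK+1=\zeta m$ fractional entries. It has at most $\zeta m$ entries equal to one, because its sum is $\zeta m$. The union $\mathcal U$ of the supports of $w_1,\dots,w_K$ therefore satisfies

$$|\mathcal U|/m\le2K\zeta\le1/(16N).\tag{7}$$

### B.3 Proof of Proposition 1

We have $V_i^\pi(\rho)=H\gamma^D\,\mathbb E_\pi r_i(\omega)$. Put $V_0=H\gamma^D\zeta\ge\delta$.

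Consider a policy that names the correct labels in every sharp context. In those contexts all $e_k$ vanish and every reward equals $\zeta$. Rewards are nonnegative elsewhere, so

$$\max_\pi F(\pi)\ge\log(\delta+V_0)+\log\Big(1-\frac1{64N}\Big)\ge\log(\delta+V_0)-\frac1{32N}.\tag{8}$$

Now let $\pi$ be the output. Since $K\ge T+1$, equation (5) at step $K$ gives $\mathbb E_\pi Z_K=1/L$. By Lemma 5,

$$\mathbb E_\pi\sum_ke_k\ge\frac1N\Big(1-\frac{K+1}L\Big)\ge\frac{15}{16N}.$$

Define $x_i=(V_i^\pi(\rho)-V_0)/(\delta+V_0)$. By (6), $\sum_ix_i=0$. For $i\notin\mathcal U$,

$$x_i=-\frac{V_0}{2(\delta+V_0)}\,\mathbb E_\pi\sum_ke_k\le-\frac{15}{64N}.$$

Use $\log(1+x)\le x$ outside $\mathcal U$, and the tangent bound $\log(1+x)\le x/2+1/5$ on $\mathcal U$. With (7), this gives

$$F(\pi)-\log(\delta+V_0)\le\frac1{2m}\sum_{i\notin\mathcal U}x_i+\frac{|\mathcal U|}{5m}\le-\frac{225}{2048N}+\frac1{80N}\le-\frac3{32N}.$$

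Together with (8), the gap is at least $1/(16N)$. ∎

## C Proof in Section 4

### C.1 Lower bound

*Proof of Theorem 1.* Let $N\ge1$ be the least power of two with $N\ge16T\ell/G$. Then $N\le\max\{1,32T\ell/G\}$. Since $G\ge8\ell^2$ and $\ell\ge4$, we have $N\le T$.

Using $n\le2T/N$, $h+2\le\ell$ and (3),

$$D\le\frac{n\ell}{\log|\mathcal A|}+(h+2)\Big(1+\frac\ell{\log|\mathcal A|}\Big)\le\frac\Lambda8+\frac\Lambda8.$$

For $\gamma\ge1/2$ we have $\log(1/\gamma)\le2/H$, so $D\log(1/\gamma)\le\frac12\log(H/\delta)$. Also $\log(1/\zeta)\le\ell\le\frac12\log(H/\delta)$. Hence $\delta\le H\gamma^D\zeta$, and Proposition 1 applies. ∎

*Proof of Corollary 1.* For (a), take $q=1$, $T=N=2^h\ge4$ and $|\mathcal A|=L$. Then $n=2$ and $D=h+2$. Choose $H=D$, so that $H\gamma^D\ge1$, and set $\delta=\zeta=1/(64T^2)$.

Here $H$ and $\log(|\mathcal S||\mathcal A|mT/\delta)$ are $O(\log^2T)$. Proposition 1 gives $1/(16T)\le\mathrm{polylog}(T)\,T^{2c_1-c_2}$. Let $T\to\infty$.

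For (b), apply Proposition 1 with $N=1$. ∎

### C.2 The multiplicative update

*Proof of Theorem 2.* Write $Q_k=Q_{\tilde r_k}^{\pi_k}$ and $V_k=V_{\tilde r_k}^{\pi_k}$. These are positive, and $V_k(\rho)=1$.

To prove monotonicity, expand each $v_i^{\pi_{k+1}}$ over trajectory prefixes. Apply Jensen's inequality, weighting each prefix by its share of $v_i^{\pi_k}$. This gives

$$\begin{aligned}F(\pi_{k+1})-F(\pi_k)&\ge\mathbb E_{\pi_k}\sum_t\gamma^t\tilde r_k(s_t,a_t)\sum_{j\le t}\log\frac{\pi_{k+1}(a_j|s_j)}{\pi_k(a_j|s_j)}\\&=\mathbb E_{\pi_k}\sum_j\gamma^jV_k(s_j)\,\mathrm{KL}\big(\pi_{k+1}(\cdot|s_j)\|\pi_k(\cdot|s_j)\big)\ge0,\end{aligned}$$

where the equality uses $\pi_kQ_k=V_k\pi_{k+1}$.

Let $\bar Q,\bar V,\bar v$ be the geometric means of $Q_k,V_k,v^{\pi_k}$ over $0\le k<R$. Put $\lambda=\log(1/\varpi)/R$. Multiplying the updates gives $\bar Q/\bar V=(\pi_R/\pi_0)^{1/R}\le e^\lambda$.

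The geometric mean is superadditive. Therefore $\sum_s\rho(s)\bar V(s)\le1$, and for every $(s,a)$,

$$e^\lambda\bar V(s)\ge\bar Q(s,a)\ge\sum_i\frac{\nu_i\hat r_i(s,a)}{\bar v_i}+\gamma\sum_{s'}P(s'|s,a)\bar V(s').$$

Unroll this inequality along any policy $\pi$ and apply Lemma 1 to obtain

$$\mathbb E_\nu[v^\pi/\bar v]\le e^{2\lambda\Lambda}=e^\varepsilon.\tag{9}$$

The arithmetic mean of the $v^{\pi_k}$ dominates $\bar v$, so (9) proves the residual bound. Taking logarithms in (9) and using Jensen's inequality gives $F(\pi)-\frac1R\sum_{k<R}F(\pi_k)\le\varepsilon$. Monotonicity then bounds $\operatorname{gap}(\pi_R)$. ∎

### C.3 The anchor-changing algorithm

*Proof of Proposition 2.* Let $\pi^*$ be optimal. Put $u^*=u^{\pi^*}$, $f(x)=\log\frac{1+x}2$ and $\kappa=16G\log R/R\le1$.

**Step 1: the warm start.** Mixing with the uniform policy retains at least a $(1-R^{-2})^{t+1}$ fraction of the probability of each prefix ending at time $t$. By Lemma 1, it lowers $F$ by at most $4\Lambda/R^2$. Monotonicity and concavity then give

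$$0\le\mathbb E_\nu\log u^*\le\operatorname{gap}(\pi^{\rm in})+4\Lambda/R^2.\tag{10}$$

In Theorem 2, $\varepsilon=2\Lambda\log(|\mathcal A|R^2)/R\le\kappa/2$. Thus $\mathbb E_\nu u^\pi\le1+\kappa$ for every $\pi$. Consequently,

$$W(\rho)\le2,\qquad \mathbb E_\nu\psi(u^*-1)\le\kappa,\qquad \mathbb E_\nu f(\bar x_R)\le\kappa/2.\tag{11}$$

The last bound uses $f(x)\le(x-1)/2$ and the fact that $\bar x_R$ is dominated by some $u^\pi$.

**Step 2: truncating the comparator.** Let $x^*=\min\{u^*,1+b\}$. Lemma 4 gives $(x^*-1)^2\le4b\,\psi(u^*-1)$. On coordinates where $u^*>1+b$, it also gives

$$f(u^*)-f(x^*)\le(u^*-1)/b\le4\psi(u^*-1)/b.$$

By (11) and the second bound of Lemma 4,

$$\mathbb E_\nu\phi(x^*)\le2\kappa/b,\qquad \mathbb E_\nu f(x^*)\ge\mathbb E_\nu f(u^*)-4\kappa/b.\tag{12}$$

**Step 3: telescoping the anchors.** Apply Lemma 2 at each step with reward $p\sum_i\nu_iy_{k,i}\hat r_i/\hat v_i$ and comparator $\pi^*$. Summing and using Lemma 3 yields

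$$\sum_{k<R}\mathbb E_\nu X_k\le\frac{6G}p,\qquad X_k:=y_k(u^*-u_{k+1})+\frac1p\operatorname{kl}(u_{k+1},u_k).\tag{13}$$

We bound $X_k$ from below, one coordinate at a time. By construction $y_k\ge0$, and either $x_k=u_k$ or $y_k=0$. Hence

$$y_k(u^*-u_{k+1})\ge y_k(x^*-x_k^+).$$

Homogeneity of $\operatorname{kl}$, together with $x_k\le u_k$ and $\phi''(x)\le1/x$, gives

$$\operatorname{kl}(u_{k+1},u_k)\ge\operatorname{kl}(x_k^+,x_k)\ge\phi(x_k^+)-\phi(x_k)-\phi'(x_k)(x_k^+-x_k).$$

Substitute the definition of $y_k$ and use $\phi(x_k)+\phi'(x_k)(x^*-x_k)\le\phi(x^*)$. We obtain

$$X_k\ge\frac{x^*-x_k^+}{1+\bar x_k}+\frac{\phi(x_k^+)-\phi(x^*)}p.\tag{14}$$

**Step 4: the slow average.** Concavity of $f$ and the third bound of Lemma 4 give, respectively,

$$\frac{x^*-\bar x_k}{1+\bar x_k}\ge f(x^*)-f(\bar x_k),\qquad \frac{x_k^+-\bar x_k}{1+\bar x_k}\le\frac{f(\bar x_{k+1})-f(\bar x_k)}\tau+\frac{\phi(x_k^+)+\phi(\bar x_k)}{2p}.$$

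Convexity gives $\phi(\bar x_{k+1})\le(1-\tau)\phi(\bar x_k)+\tau\phi(x_k^+)$. Since $\phi\ge0$ and $\phi(\bar x_0)=0$, summing shows that $\sum_{k<R}\phi(\bar x_k)\le\sum_{k<R}\phi(x_k^+)$. Therefore (14) sums to

$$\sum_{k<R}X_k\ge\sum_{k<R}\big(f(x^*)-f(\bar x_k)\big)-\frac{f(\bar x_R)}\tau-\frac{R\,\phi(x^*)}p.$$

Combining this with (11)–(13) and $f(x)\ge\frac12\log x$,

$$\frac1R\sum_{k<R}\mathbb E_\nu f(\bar x_k)\ge\frac12\mathbb E_\nu\log u^*-\Big(\frac{6G}{pR}+\frac\kappa{2\tau R}+\frac{2\kappa}{pb}+\frac{4\kappa}b\Big).$$

The bracket is $O(G/(R\log R))$, because $\log^2R=O(R^{1/8})$. By concavity of $f$, the left side is at most $\mathbb E_\nu\log u^{\pi^{\rm out}}$. Finally, $\operatorname{gap}(\pi^{\rm out})=\mathbb E_\nu\log u^*-\mathbb E_\nu\log u^{\pi^{\rm out}}$, so (10) completes the proof. ∎

*Proof of Theorem 3.* Run Algorithm 1 from the uniform policy for $\lfloor T/4\rfloor$ steps. This uses at most $T/2$ rounds and gives gap $O(G/T)$.

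Next, let $j_*=\lceil\log_2\log T\rceil$, and apply Algorithm 2 successively with

$$R_j=\big\lfloor(2/3)^{j_*-j}\,T/30\big\rfloor,\qquad j=1,\dots,j_*.$$

These calls use at most $5\sum_jR_j\le T/2$ rounds. Each satisfies $R_j\ge T/(60\log T)\ge16G\log T$. Hence Proposition 2 applies, and $\log R_j=\Omega(\log T)$. The final gap is at most

$$2^{-j_*}\,O\Big(\frac GT\Big)+\sum_{j=1}^{j_*}\Big(\frac34\Big)^{j_*-j}O\Big(\frac G{T\log T}\Big)=O\Big(\frac G{T\log T}\Big).\qquad∎$$

*Proof of Corollary 2.* We have $\mathcal E_q(T)\le\mathcal E_1(T)$, so Theorem 3 gives the upper bound. Since $T\ge G$, the minimum in Theorem 1 equals its second term, which gives the lower bound. ∎
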